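# STEIN-CONSTRAINED IMAGE RESTORATION: NEAR-MINIMAX CONVEX CONFIDENCE REGIONS IN GAUSSIAN NOISE

Claude

*Autonomous unpublished manuscript*

**Abstract.** In set theoretic image restoration, a convex set $K$ of admissible images is intersected with constraint sets built from the data. Combettes and Pesquet derived such sets, in the form of hyperslabs, from Stein's identity. We consider $n$ linear measurements in white Gaussian noise of known variance, and Stein hyperslabs built on general vector fields. For every compact convex set $K$, every degradation operator, every continuous seminorm, and a fixed confidence level, we prove that there exist finitely many such hyperslabs with two properties. Their intersection contains the original image at that level, whether or not this image lies in $K$. It also cuts out of $K$ a set whose root mean square diameter is at most $O(\log^{3/2}n)$ times the minimax error over $K$, and $O(\log n)$ times this error for Hilbertian seminorms. The proof is not constructive. By contrast, constraints that confine the residual to a fixed set can lose a factor of order $n^{1/4}/\sqrt{\log n}$. Moreover, if the diameter bound is to hold for all images, a factor of order $\log n/\log\log n$ is unavoidable in some problems for every convex confidence region.

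*Keywords:* confidence region; convex programming; image restoration; minimax error; set theoretic estimation; Stein's identity.

## 1. Introduction

An image $\overline x$ in a separable real Hilbert space $\mathcal H$ is to be recovered from $n\ge2$ measurements

$$y=L\overline x+u,\tag{1.1}$$

where $L\colon\mathcal H\to\mathbb R^n$ is linear and bounded, $u\sim\mathcal N(0,\sigma^2\mathrm{Id})$, and $\sigma>0$ is known. In the convex programming approach [3,4], the task is to

$$\text{find }\widehat x\in K\cap S(y)\ \text{ such that }\ J(\widehat x)=\inf J\big(K\cap S(y)\big).\tag{1.2}$$

Here $J$ is a convex objective, the convex set $K$ gathers the *a priori* information, and the convex set $S(y)$ is built from the data.

Two properties are wanted of $S(y)$. First, it should contain $\overline x$ with a preset probability whatever $\overline x$ is, so that it can be combined with any other constraint. Second, $K\cap S(y)$ should be small, so that every feasible image is a good restoration. When errors are measured with a seminorm $\rho$, the benchmark is the minimax error

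$$R(K)=\inf_{\widetilde x}\ \sup_{\overline x\in K}\ \big(\mathsf E\,\rho(\widetilde x(y)-\overline x)^2\big)^{1/2},\tag{1.3}$$

where the infimum is over all Borel estimators.

Classically, $S(y)$ is obtained by requiring that the residual $y-Lx$ resemble the noise [5,21]. Combettes and Pesquet [4] introduced hyperslabs of another kind, whose normal vectors depend on $y$ and whose positions are set by Stein's identity. In their experiment, these did better than Besov balls with exactly known radii. The present paper studies how far such constraints can go. For every compact convex $K$, Stein constraints built on suitable vector fields have both properties, up to a power of $\log n$. Residual constraints can miss the benchmark by a power of $n$.

Section 2 describes the constraint model and earlier results. The main result, Theorem 3.1, is proved in Section 3, where it is also applied to constraints with an unknown bound. Lower bounds are established in Section 4.

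## 2. Constraint model and previous work

### 2.1. *Notation*

Scalar products and norms are denoted by $\langle\cdot\mid\cdot\rangle$ and $\|\cdot\|$. The seminorm $\rho$ is *Hilbertian* if $\rho^2$ is a quadratic form. Diameters are taken with respect to $\rho$, and $\operatorname{diam}\emptyset=0$. For a random image $X$, we set $[\![X]\!]=(\mathsf E\rho(X)^2)^{1/2}$. Entropy and mutual information, in natural units, are denoted by $H$ and $I$ [6]. The letter $c$ stands for a universal constant, at least 1, whose value may change between occurrences.

The standard normal distribution on $\mathbb R^n$ is $\gamma$, and $g$ is a random vector with this distribution. Let $U$ be a closed convex set which either is symmetric with $\gamma(U)\ge1/2$, or satisfies $\gamma(U)\ge3/4$. By separation, $U$ contains the centered ball of radius $2/3$. Its gauge $\varphi$ is therefore $3/2$-Lipschitz, and Gaussian concentration [2] gives $\mathsf P(\varphi(g)>1+3\tau/2)\le e^{-\tau^2/2}$ for $\tau\ge0$. Hence

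$$\varphi\le\tfrac32\|\cdot\|,\qquad \mathsf E\varphi(g)\le3,\qquad \mathsf E\exp\big(\varphi(g)^2/c\big)\le2.\tag{2.4}$$

### 2.2. *General constraint model*

A *confidence region* is a set of the form

$$S(y)=\{x\in\mathcal H\mid Lx\in C(y)\},\tag{2.5}$$

where $\{(y,\theta)\mid\theta\in C(y)\}$ is a Borel subset of $\mathbb R^n\times\mathbb R^n$. It has *level* $\mathsf p$ if $\mathsf P(\theta\in C(\theta+u))\ge\mathsf p$ for every $\theta\in\mathbb R^n$. It is *convex* if every $C(y)$ is closed and convex.

A *residual constraint* is the special case

$$S(y)=\{x\in\mathcal H\mid y-Lx\in U\},\tag{2.6}$$

where $U$ is a fixed Borel set. The set $U$ may be tailored to $L$, $K$, $\rho$, and $\sigma$.

For a smooth field $\psi\colon\mathbb R^n\to\mathbb R^n$ with bounded derivative, put

$$T_\psi(y,\theta)=\langle\theta-y\mid\psi(y)\rangle+\sigma^2\operatorname{div}\psi(y).\tag{2.7}$$

Stein's identity [19] states that $\mathsf ET_\psi(y,L\overline x)=0$. A finite family $\Psi$ of fields and a number $t\ge1$ define the intersection of *Stein hyperslabs*

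$$S_t(y)=\bigcap_{\psi\in\Psi}\big\{x\in\mathcal H\ \big|\ |T_\psi(y,Lx)|\le\sigma t\big\}.\tag{2.8}$$

In [4], the field $\psi$ applies a scalar function to each coefficient of a wavelet subband, and the widths come from a central limit theorem. We allow general fields, and our statements hold for finite $n$.

### 2.3. *Previous work*

Residual constraints based on moments and spectral properties of the noise were developed in [5,21]. Their statistical optimality is known in structured problems. Hyperslabs with fixed normals give nearly minimax estimates over Sobolev and Besov classes [8,14]. For a single linear functional, affine estimates are minimax up to a constant over convex sets [7].

The work closest to ours is that of Juditsky and Nemirovski [13], who take $U$ in (2.6) to be a symmetric polyhedron. Their estimates are efficiently computable. They are nearly minimax in certain diagonal problems, and whenever $K$ and the dual unit ball of $\rho$ are spectratopes, a class of symmetric sets that includes intersections of concentric ellipsoids.

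For $L=\mathrm{Id}$ and the Euclidean norm, Neykov [15] determined the order of $R(K)$ for every bounded convex set, using an estimator built from packings. The fluctuations of (2.7) for a given field are studied in [1].

### 2.4. *Remarks*

Three points explain the form of our results.

- Knowing a minimax estimator does not solve the problem. A ball around it is small and convex, but need not contain $\overline x$ when $\overline x\notin K$. Adjoining the complement of $K$ restores the coverage and destroys the convexity.
- Symmetry of $K$ is a real restriction in imaging, since positivity already violates it. In optimal recovery, adaptive information can be substantially more powerful than nonadaptive information on nonsymmetric convex sets [16]. Theorem 4.1 exhibits a related effect.
- The bounds defining $K$, such as Besov radii, are seldom known [4]. This is one reason to require validity outside $K$.

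## 3. Nearly optimal constraints based on Stein's identity

### 3.1. *Introduction*

Our standing assumptions are as follows.

**Assumption 3.1.** The data obey (1.1), the set $K\subset\mathcal H$ is nonempty, compact, and convex, and $\rho$ is a continuous seminorm on $\mathcal H$.

We write $R=R(K)$ and

$$\Lambda_n=\begin{cases}\log n,&\text{if $\rho$ is Hilbertian;}\\ (\log n)^{3/2},&\text{otherwise.}\end{cases}\tag{3.9}$$

Dividing $y$ and $L$ by $\sigma$, we suppose in the propositions and in all proofs that $\sigma=1$. A field $\psi$ for the rescaled problem corresponds to $\psi(\cdot/\sigma)$ in the original one.

The central step is Proposition 3.5. It states that two random images in $K$ are close if, given a noisy copy of a vector $\theta$, their degraded versions both differ from $\theta$ by sub-Gaussian vectors. Duality turns this statement into constraints, and Gaussian smoothing puts these in the form (2.8).

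Several ingredients are classical. The argument is a form of chaining, and the link between sub-Gaussian vectors and convex sets of large Gaussian measure is familiar from Talagrand's work [20]. Proposition 3.3 is a standard information inequality; see [18]. Proposition 3.4 is in the spirit of the I-MMSE relation [11] and of stochastic localization [9]. The splitting of Gaussian data into two independent copies is used, for instance, in [14,17].

### 3.2. *Description of images with few bits*

**Proposition 3.1.** *Let $r>0$ satisfy $r\ge10R$.*

(i) *For every $a\in K$ and $k\ge1$, the set $K(a,k)=\{x\in K\mid\|L(x-a)\|^2\le k\}$ is covered by at most $e^k$ closed $\rho$-balls of radius $r$.*

(ii) *For all $x,x'\in K$, $\rho(x-x')\le4r\max\{1,\|L(x-x')\|\}$.*

**Proof.** (i): Suppose that $K(a,k)$ contains more than $e^k$ points at mutual distances greater than $r$. Their midpoints with $a$ lie in $K$ and are at mutual distances greater than $r/2$. The corresponding laws of $y$ have Kullback–Leibler divergence at most $k/8$ from $\mathcal N(La,\mathrm{Id})$. By Fano's inequality, every test between them has average error probability at least $1-(k/8+\log2)/k>0.18$. Hence $R^2\ge0.18(r/4)^2>r^2/100$, a contradiction. A maximal separated subset of $K(a,k)$ thus provides the covering.

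(ii): If $\|L(x-x')\|\le1$, two of the points $x$, $(x+x')/2$, $x'$ lie in the same ball of the covering of $K(x,1)$, so $\rho(x-x')\le4r$. Otherwise, move $x'$ toward $x$ and use homogeneity. □

If $R=0$, then $\operatorname{diam}K=0$ by (ii). Until Theorem 3.1, we suppose that $R>0$ and set $r=10R$.

**Proposition 3.2.** *Let $a$ and $X$ be random points of $K$, with $a$ finitely valued. Suppose that $\mathsf E\|L(X-a)\|^2\le\beta k$, where $\beta\ge1$ and $k\ge1$. Then there exist a finitely valued function $W$ of $(a,X)$ and a function $\chi$ of $(a,W)$ such that $H(W)\le3k$ and $[\![X-\chi]\!]\le2\sqrt\beta\,r$.*

**Proof.** Set $l=1+\lfloor\|L(X-a)\|/\sqrt{\beta k}\rfloor$. Then $\mathsf El^2\le4$. Since $l$ is a positive integer with mean at most 2, we have $H(l)\le2\log2$. By convexity, $a+(X-a)/(l\sqrt\beta)\in K(a,k)$. Let $i$ be the index of the first ball containing this point in a fixed covering given by Proposition 3.1(i), and let $b$ be its center. Take $W=(l,i)$ and $\chi=a+l\sqrt\beta(b-a)$. Then $H(W)\le k+2$ and $\rho(X-\chi)\le l\sqrt\beta\,r$. □

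### 3.3. *Information carried by conditional means*

**Proposition 3.3.** *Let $Z$ be a random vector in $\mathbb R^n$ and $\mathcal F$ a σ-algebra. Suppose that, for some $b\ge0$ and $\tau>0$ and for every $h\in\mathbb R^n$, $\mathsf E(e^{\langle h\mid Z\rangle}\mid\mathcal F)\le e^{b+\tau^2\|h\|^2/2}$ a.s. Then, for every finitely valued random variable $W$,*

$$\mathsf E\|\mathsf E(Z\mid\mathcal F,W)\|^2\le2\tau^2\big(I(W;Z\mid\mathcal F)+b\big).\tag{3.10}$$

**Proof.** We work under a regular conditional distribution given $\mathcal F$. Almost surely, the hypothesis holds for all rational $h$, and hence for all $h$ by Fatou's lemma. Let $m_w$ be the mean of $Z$ given $W=w$, and let $D_w$ be the divergence of its law given $W=w$ from its law. The variational formula for the divergence [2] yields $\langle h\mid m_w\rangle\le D_w+b+\tau^2\|h\|^2/2$. Take $h=m_w/\tau^2$ and average. □

A posterior distribution need not be sub-Gaussian with a useful constant. The next result shows that it satisfies an inequality like (3.10) on average, as the observations accumulate.

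**Proposition 3.4.** *Let $\theta$ be a random vector with $\|\theta\|\le\tau$. Let $v_i=\theta+\tau g_i$, $1\le i\le M$, where the $g_i$ are standard normal and $\theta,g_1,\dots,g_M$ are independent. Let $\mathcal F_i$ be generated by $v_1,\dots,v_i$, and set $\theta_i=\mathsf E(\theta\mid\mathcal F_i)$. Then, for every finitely valued random variable $W$ on the same probability space,*

$$\sum_{i=0}^{M-1}\mathsf E\|\mathsf E(\theta-\theta_i\mid\mathcal F_i,W)\|^2\le12\tau^2H(W).\tag{3.11}$$

**Proof.** Write $\theta-\theta_i=(v_{i+1}-\theta_i)-\tau g_{i+1}$. By Hoeffding's lemma, $\mathsf E(e^{\langle h\mid v_{i+1}-\theta_i\rangle}\mid\mathcal F_i)\le e^{\tau^2\|h\|^2}$. Thus (3.10) gives

$$\mathsf E\|\mathsf E(v_{i+1}-\theta_i\mid\mathcal F_i,W)\|^2\le4\tau^2I(W;v_{i+1}\mid\mathcal F_i).$$

Jensen's inequality and (3.10) also give

$$\mathsf E\|\mathsf E(\tau g_{i+1}\mid\mathcal F_i,W)\|^2\le\mathsf E\|\mathsf E(\tau g_{i+1}\mid\mathcal F_i,\theta,W)\|^2\le2\tau^2I(W;v_{i+1}\mid\mathcal F_i,\theta).$$

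By the chain rule, each of these two sequences of mutual informations sums to at most $H(W)$. We conclude with $\|p-q\|^2\le2\|p\|^2+2\|q\|^2$. □

### 3.4. *The chaining estimate*

**Proposition 3.5.** *Let $\theta$ be a bounded random vector in $\mathbb R^n$, and let $v-\theta\sim\mathcal N(0,2\,\mathrm{Id})$ be independent of $\theta$. Let $x_1,x_2\in K$ and $s\in[0,1]$ be random, with arbitrary dependence on $(\theta,v)$. Suppose that the vectors $Z_l=s(Lx_l-\theta)$ satisfy*

$$(\forall h\in\mathbb R^n)(\forall l\in\{1,2\})\quad\mathsf E\big(\cosh\langle h\mid Z_l\rangle\ \big|\ v\big)\le4e^{\|h\|^2/2}\quad\text{a.s.}\tag{3.12}$$

*Then $[\![s(x_1-x_2)]\!]\le c\Lambda_nR$.*

**Proof.** Set $z=s(x_1-x_2)$, $N=\lceil\log_2n\rceil$, and $\beta=700(N+1)$. We shall halve, $N$ times, the number of bits used to describe $z$. Each halving uses a further portion of the observation $v$.

*Step 1: Splitting the observation.* Take $M=(N+1)M_0$, with $M_0$ an integer so large that $\|\theta\|^2\le2M$. Let $\zeta_1,\dots,\zeta_M$ be independent standard normal vectors, independent of all the above variables, and let $\overline\zeta$ be their average. Put $v_i=v+\sqrt{2M}(\zeta_i-\overline\zeta)$. The vectors $v_i-\theta$ are independent, distributed as $\mathcal N(0,2M\,\mathrm{Id})$, and independent of $\theta$. Thus Proposition 3.4 applies with $\tau^2=2M$, and we adopt its notation.

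Inequality (3.12) persists upon conditioning on $(v,\zeta_1,\dots,\zeta_M)$, and hence on $\mathcal F_i$. Therefore Proposition 3.3 applies to $Z_l$ and each $\mathcal F_i$, with $\tau=1$ and $b=\log8$.

Let $\mathcal G_N$ be generated by $\theta,x_1,x_2,s,v_1,\dots,v_M$. Let $B\in\{0,1\}$ be a further random variable with $\mathsf E(B\mid\mathcal G_N)=s$. We construct indices $i_N\le\dots\le i_0$ and σ-algebras $\mathcal G_j$, with $\mathcal F_{i_j}\subset\mathcal G_j\subset\mathcal G_N$, such that

$$\mathsf E\big\|\mathsf E\big(s(Lx_l-\theta_{i_j})\mid\mathcal G_j\big)\big\|^2\le\beta2^j,\qquad l\in\{1,2\}.\tag{3.13}$$

Observe that $s(Lx_l-\theta_i)=Z_l+s(\theta-\theta_i)$.

Take $i_N=M_0$. Comparing $\theta_{M_0}$ with the average of $v_1,\dots,v_{M_0}$ gives $\mathsf E\|\theta-\theta_{M_0}\|^2\le2(N+1)n$. Applying (3.12) to the coordinate vectors and using $\xi^2\le2\cosh\xi$ gives $\mathsf E\|Z_l\|^2\le14n$. Hence (3.13) holds for $j=N$.

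*Step 2: Describing the conditional mean.* Suppose that (3.13) holds for some $j\ge1$. Choose a finitely valued $\mathcal F_{i_j}$-measurable point $a\in K$ such that $La$ is within distance 1 of the projection of $\theta_{i_j}$ onto $L(K)$. Put

$$X_l=\mathsf E\big(sx_l+(1-s)a\mid\mathcal G_j\big)\in K,\qquad z_j=\mathsf E(z\mid\mathcal G_j)=X_1-X_2.$$

Write $\mathsf E(sx_l\mid\mathcal G_j)=\overline s\,\widetilde X_l$, with $\overline s=\mathsf E(s\mid\mathcal G_j)$ and $\widetilde X_l\in K$. The projection onto $L(K)$ is nonexpansive and fixes $L\widetilde X_l$. Hence

$$\|L(X_l-a)\|=\overline s\,\|L\widetilde X_l-La\|\le\overline s\,\|L\widetilde X_l-\theta_{i_j}\|+1=\big\|\mathsf E\big(s(Lx_l-\theta_{i_j})\mid\mathcal G_j\big)\big\|+1.$$

Thus $\mathsf E\|L(X_l-a)\|^2\le4\beta2^j$. We apply Proposition 3.2 to $X_1$ and to $X_2$. This yields a finitely valued $\mathcal G_j$-measurable variable $W_j$ and a function $\chi_j$ of $(a,W_j)$ such that

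$$H(W_j)\le6\cdot2^j\quad\text{and}\quad[\![z_j-\chi_j]\!]\le8\sqrt\beta\,r.\tag{3.14}$$

*Step 3: Passing to the next level.* Let $j<N$ and suppose that $W_{j+1}$ has been constructed. Then $H(W_{j+1},B)\le13\cdot2^j$. By (3.11), there is an index $i_j\in\{(N-j)M_0,\dots,(N-j+1)M_0-1\}$ such that

$$\mathsf E\|\mathsf E(\theta-\theta_{i_j}\mid\mathcal F_{i_j},W_{j+1},B)\|^2\le312(N+1)2^j.$$

Note that $i_j\ge i_{j+1}$. Let $\mathcal G_j$ be generated by $\mathcal F_{i_j}$ and $W_{j+1}$. We have

$$\mathsf E\big(s(\theta-\theta_{i_j})\mid\mathcal G_j\big)=\mathsf E\big(B\,\mathsf E(\theta-\theta_{i_j}\mid\mathcal G_j,B)\mid\mathcal G_j\big),$$

so the mean squared norm of the left-hand side is also at most $312(N+1)2^j$. Furthermore, by (3.10),

$$\mathsf E\|\mathsf E(Z_l\mid\mathcal G_j)\|^2\le2(12\cdot2^j+\log8)\le29\cdot2^j.\tag{3.15}$$

These two bounds give (3.13), which completes the construction.

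*Step 4: Summation.* Set $z_0=\mathsf E(z\mid\mathcal G_0)$. For $j\ge1$, the σ-algebra $\mathcal E_j$ generated by $\mathcal F_{i_j}$ and $W_j$ is contained in both $\mathcal G_j$ and $\mathcal G_{j-1}$. Hence

$$z_j':=\mathsf E(z\mid\mathcal E_j)=\mathsf E(z_j\mid\mathcal E_j)=\mathsf E(z_{j-1}\mid\mathcal E_j).$$

Jensen's inequality gives $[\![z_j']\!]\le[\![z_{j-1}]\!]$. Since $\chi_j$ is $\mathcal E_j$-measurable, (3.14) gives $[\![z_j-z_j']\!]\le16\sqrt\beta\,r$. Therefore

$$[\![z_j]\!]\le[\![z_{j-1}]\!]+16\sqrt\beta\,r.$$

If $\rho$ is Hilbertian, then $z_j'$ and $z_j-z_j'$ are orthogonal for $[\![\cdot]\!]$, and

$$[\![z_j]\!]^2\le[\![z_{j-1}]\!]^2+256\beta r^2.$$

Finally, $z_0\in K-K$ and $Lz=Z_1-Z_2$. By (3.15), $\mathsf E\|Lz_0\|^2\le116$, so Proposition 3.1(ii) gives $[\![z_0]\!]\le44r$. Since $z_N=z$, summation yields $[\![z]\!]\le cN^{3/2}R$ in general, and $[\![z]\!]\le cNR$ in the Hilbertian case. □

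### 3.5. *Constraint set construction via duality*

We use the following form of Fan's minimax theorem [10]. Consider a real function on the product of a compact convex set and a convex set. If it is affine in each variable and continuous in the first, then the maximum over the first variable and the infimum over the second can be interchanged.

**Proposition 3.6.** *Let $\Theta\subset\mathbb R^n$ be a closed ball. There exist seminorms $(\varphi_v)_{v\in\mathbb R^n}$ on $\mathbb R^n$, with $(v,z)\mapsto\varphi_v(z)$ Borel and $\gamma(\{\varphi_v\le1\})\ge1/2$, and a continuous function $d\colon\Theta\times\mathbb R^n\to[0,+\infty[$ such that, for every $\theta\in\Theta$,*

$$\mathsf E\,d(\theta,\theta+\sqrt2g)^2\le c\Lambda_n^2R^2\tag{3.16}$$

*and, for every $v\in\mathbb R^n$ and all $x_1,x_2\in K$,*

$$\rho(x_1-x_2)\le d(\theta,v)\max\big\{1,\varphi_v(Lx_1-\theta),\varphi_v(Lx_2-\theta)\big\}.\tag{3.17}$$

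**Proof.** Let $\mathcal Q$ be the set of laws of $(\theta,v,x_1,x_2,s)$ on $\Theta\times\mathbb R^n\times K^2\times[0,1]$ under which $v-\theta\sim\mathcal N(0,2\,\mathrm{Id})$ is independent of $\theta$. This set is tight and is defined by weakly continuous linear conditions. It is therefore convex and weakly compact.

Put $F_h(z)=e^{-\|h\|^2/2}\cosh\langle h\mid z\rangle$, so that $\int F_h\,d\gamma=1$. A *multiplier* is a family $\lambda=(\lambda_h)_{h\in\mathbb R^n}$ of bounded continuous nonnegative functions on $\mathbb R^n$, of which only finitely many are nonzero. With $Z_l=s(Lx_l-\theta)$, define the bounded continuous function

$$G_\lambda=s^2\rho(x_1-x_2)^2+\sum_h\lambda_h(v)\big(4-F_h(Z_1)-F_h(Z_2)\big).\tag{3.18}$$

Let $D=c\Lambda_nR$ be the bound of Proposition 3.5, and fix $Q\in\mathcal Q$. If (3.12) holds under $Q$, then $\mathsf E_QG_0\le D^2$. Otherwise, for some $h$, the conditional mean of $4-F_h(Z_1)-F_h(Z_2)$ given $v$ is negative on a set of positive probability. Approximating the indicator of this set in $L^1$ by continuous functions with values in $[0,1]$, and then rescaling, gives $\inf_\lambda\mathsf E_QG_\lambda=-\infty$.

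By the minimax theorem, there is thus a multiplier $\lambda$ such that $\mathsf E_QG_\lambda\le2D^2$ for every $Q\in\mathcal Q$. Set

$$d(\theta,v)^2=\max_{x_1,x_2\in K,\ s\in[0,1]}G_\lambda.$$

The right-hand side is continuous, and it is nonnegative, as the choice $s=0$ shows. To obtain (3.16), fix $\theta$ and let $(x_1,x_2,s)$ be a Borel maximizer as a function of $v$.

Now let $U(v)=\{z\mid\sum_h\lambda_h(v)(2-F_h(z))\ge0\}$. This set is closed, convex, and symmetric, and $\gamma(U(v))\ge1/2$ by Markov's inequality. Let $\varphi_v$ be its gauge, which is lower semicontinuous in $(v,z)$. Given $x_1$ and $x_2$, let $s$ be the reciprocal of the maximum in (3.17). Then $Z_1,Z_2\in U(v)$, so the sum in (3.18) is nonnegative. Hence $s\rho(x_1-x_2)\le d(\theta,v)$. □

We can now prove the main result.

**Theorem 3.1.** *Suppose that Assumption 3.1 is satisfied. Then there is a finite family $\Psi$ of $C^\infty$ fields, depending only on $L$, $K$, $\rho$, and $\sigma$, with the following properties.*

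(i) *For every $\psi\in\Psi$, $\|\psi\|\le3/2$ and the Frobenius norm of $\sigma\nabla\psi$ is at most $3/2$.*

(ii) *For every $t\ge1$, the set $S_t(y)$ of (2.8) is a convex confidence region of level $1-4e^{-t^2/c}$.*

(iii) *For every $t\ge1$ and every $\overline x\in\mathcal H$, whether or not $\overline x\in K$,*

$$\Big(\mathsf E\operatorname{diam}\big(K\cap S_t(y)\big)^2\Big)^{1/2}\le c\,t\,\Lambda_n\,R(K).\tag{3.19}$$

**Proof.** If $R=0$, take $\Psi=\{0\}$. Otherwise, set $t_0=\max\{1,\operatorname{diam}K/R\}$ and let $Y$ be the compact set of vectors within distance $nt_0$ of $L(K)$. Choose a closed ball $\Theta$ such that $\mathsf P(\theta+u\in Y)\le t_0^{-2}$ whenever $\theta\notin\Theta$. Let $\varphi_v$ and $d$ be given by Proposition 3.6.

*Construction of $\Psi$.* Let $\zeta$ be standard normal and independent of $u$. Call a Borel field $\omega$ *admissible* if $|\langle z\mid\omega(v)\rangle|\le\varphi_v(z)$ for all $v$ and $z$. Then $\|\omega\|\le3/2$ by (2.4). Let $\Psi_0$ be the class of all fields $\psi(y)=\mathsf E_\zeta\,\omega(y+\zeta)$ with $\omega$ admissible.

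These fields are smooth, with derivatives of each order bounded uniformly over $\Psi_0$. Since $\nabla\psi(y)=\mathsf E_\zeta(\omega(y+\zeta)\zeta^\top)$, they satisfy (i) by Bessel's inequality, and

$$T_\psi(y,\theta)=\mathsf E_\zeta\langle\theta-y+\zeta\mid\omega(y+\zeta)\rangle.$$

We claim that

$$\sup_{\psi\in\Psi_0}|T_\psi(y,\theta)|=\Gamma(y,\theta):=\mathsf E_\zeta\,\varphi_{y+\zeta}(\theta-y+\zeta).\tag{3.20}$$

The inequality $\le$ is clear. For the converse, put $\varphi_v^\varepsilon(z)=\mathsf E\varphi_v(z+\varepsilon g)$. This function is smooth and convex, and $|\varphi_v^\varepsilon(z)-\varphi_v^\varepsilon(z')|\le\varphi_v(z-z')$. Hence $\omega(v)=\nabla\varphi_v^\varepsilon(\theta-2y+v)$ is admissible. By convexity and (2.4),

$$\langle z\mid\nabla\varphi_v^\varepsilon(z)\rangle\ge\varphi_v^\varepsilon(z)-\varphi_v^\varepsilon(0)\ge\varphi_v(z)-3\varepsilon.$$

Letting $\varepsilon\downarrow0$ proves (3.20).

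The functions $(T_\psi)_{\psi\in\Psi_0}$ are equicontinuous on the compact set $Y\times L(K)$. Therefore some finite family $\Psi_1\subset\Psi_0$ satisfies

$$\max_{\psi\in\Psi_1}|T_\psi|\ge\Gamma-1\quad\text{on }Y\times L(K).\tag{3.21}$$

Let $\Psi$ consist of $\Psi_1$ and the $n$ constant fields $e_i/\sqrt n$, where $(e_i)$ is the canonical basis. Then (i) holds.

*Proof of* (ii). Let $y=\theta+u$ and $v=y+\zeta$. The vectors $v-\theta=u+\zeta$ and $\theta-y+\zeta=\zeta-u$ are independent, and both are distributed as $\mathcal N(0,2\,\mathrm{Id})$. Conditioning on $v$, we derive from (2.4) and Jensen's inequality that $\mathsf E\exp(\Gamma(y,\theta)^2/c)\le2$. Likewise, $\mathsf E\exp(\|u\|^2/(4n))\le2$. Since

$$\max_{\psi\in\Psi}|T_\psi(y,\theta)|\le\max\{\Gamma(y,\theta),\|u\|/\sqrt n\},$$

Markov's inequality gives (ii).

*Proof of* (iii). The claim is trivial for $t>t_0$, so let $t\le t_0$, and put $\theta=L\overline x$. Because of the constant fields, $K\cap S_t(y)$ is empty unless $y\in Y$. If $\theta\notin\Theta$, the left-hand side of (3.19) is thus at most $\operatorname{diam}K/t_0\le R$.

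Suppose that $\theta\in\Theta$. Fix $y\in Y$ and $x_1,x_2\in K\cap S_t(y)$, and set $n_l=\varphi_v(Lx_l-y+\zeta)$, where again $v=y+\zeta$. By (3.21), $\mathsf E_\zeta n_l\le t+1$. Since $Lx_l-\theta=(Lx_l-y+\zeta)-(\zeta-u)$, inequality (3.17) gives, for every $\zeta$,

$$\rho(x_1-x_2)\le d(\theta,v)\big(1+\varphi_v(\zeta-u)\big)(1+n_1+n_2).$$

We take square roots, average over $\zeta$, and apply the Cauchy–Schwarz inequality. The resulting bound does not depend on $(x_1,x_2)$, so

$$\operatorname{diam}\big(K\cap S_t(y)\big)\le(2t+3)\,\mathsf E_\zeta\Big(d(\theta,v)\big(1+\varphi_v(\zeta-u)\big)\Big).$$

By Jensen's inequality, the independence of $v$ and $\zeta-u$, and (2.4), the second moment of the right-hand side is at most $ct^2\,\mathsf Ed(\theta,v)^2$. We conclude with (3.16). □

**Remark 3.1.** If $\overline x\in K$ then, on the event $\overline x\in S_t(y)$, the diameter in (3.19) bounds the error of every feasible image. The guarantee is therefore independent of the objective in (1.2). It also survives the addition of any further constraint satisfied by $\overline x$.

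### 3.6. *Constraints with an unknown bound*

Since Theorem 3.1(ii) does not require that $\overline x\in K$, families designed for different sets can be merged. The bound on a convex constraint then need not be estimated.

**Corollary 3.1.** *Suppose that Assumption 3.1 is satisfied. Let $J\colon K\to\mathbb R$ be continuous and convex, with minimum $0$ and maximum $\overline\delta>0$, and put $K_\delta=\{x\in K\mid J(x)\le\delta\}$. Fix an integer $m\ge1$ and $\mathsf p\in\,]0,1[$. Set $t=\sqrt{c\log(4m/(1-\mathsf p))}$, with $c$ as in Theorem 3.1(ii). Then there is a region $S_t$ of type (2.8) and of level $\mathsf p$ with the following property. For every $\delta\in[2^{-m}\overline\delta,\overline\delta]$ and every $\overline x\in K_\delta$, every measurable solution $\widehat x$ to (1.2) with $S=S_t$ satisfies*

$$\Big(\mathsf E\big(\rho(\widehat x-\overline x)^2\,1_{\{\overline x\in S_t(y)\}}\big)\Big)^{1/2}\le c\,t\,\Lambda_n\,R(K_\delta).$$

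**Proof.** Merge the families given by Theorem 3.1 for the sets $K_{\delta_l}$, where $\delta_l=2^{-l}\overline\delta$ and $0\le l<m$. The level is $\mathsf p$ by Bonferroni's inequality.

Choose $l$ such that $\delta\le\delta_l\le2\delta$. If $\overline x\in S_t(y)$, then (1.2) has a solution and $J(\widehat x)\le J(\overline x)$. Both images thus lie in $K_{\delta_l}\cap S_t(y)$, and (3.19) applies.

It remains to compare the minimax errors. If $J(x_0)=0$, convexity gives $K_{\delta_l}\subset x_0+2(K_\delta-x_0)$. The minimax error over the latter set is twice that over $K_\delta$ at noise level $\sigma/2$. Since noise can always be added, $R(K_{\delta_l})\le2R(K_\delta)$. □

For example, let $K$ be the set of discrete images with pixel values in $[0,255]$, and let $J$ be the maximum of finitely many weighted Besov norms, each in its own wavelet basis. The sets $K_\delta$ are then the intersections used in the first experiment of [4], with radii known up to a common factor. Corollary 3.1 applies to them under an arbitrary blur.

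## 4. Lower bounds

Throughout this section, $\sigma=1$.

### 4.1. *Residual constraints*

No choice of $U$ in (2.6), convex or not, can replace the Stein constraints of Theorem 3.1.

**Theorem 4.1.** *In each of the two settings below, there are infinitely many $n$ for which some problem satisfying Assumption 3.1, with $\mathcal H=\mathbb R^n$ and $R(K)>0$, has the following property. For every Borel set $U$ with $\gamma(U)\ge0.9$, there exist $\overline x,x\in K$ such that $\rho(x-\overline x)\ge\kappa_nR(K)$ and, under (1.1), both images lie in the set (2.6) with probability at least $2/5$.*

(i) *$L=\mathrm{Id}$, $\rho$ is a polyhedral seminorm, and $\kappa_n=n^{1/4}/(c\sqrt{\log n})$.*

(ii) *$L$ is diagonal and invertible, $\rho$ is the Euclidean norm, and $\kappa_n=n^{1/12}/c$.*

**Proof.** We use the second moment method [12]. Let $(\overline x,x)$ be a random pair in $K^2$, independent of $u$. Let $Z=L(x-\overline x)$, let $Z'$ be an independent copy of $Z$, and suppose that

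$$\mathsf Ee^{\langle Z\mid Z'\rangle}\le2.\tag{4.22}$$

The left-hand side is the squared $L^2(\gamma)$ norm of the density of $u-Z$ with respect to $\gamma$. By the Cauchy–Schwarz inequality, $\mathsf P(u-Z\notin U)\le\sqrt{0.2}$. Both residuals $u$ and $u-Z$ therefore lie in $U$ with probability at least $0.9-\sqrt{0.2}>2/5$. The same then holds for some fixed value of the pair.

It remains to construct the examples. In each, images, data, and noise have two components.

(i): Let $k\ge4$ be an integer, $d=8k^2$, and $n=2d$. Draw $4^k$ independent uniform vectors $e_i\in\{\pm d^{-1/2}\}^d$, and consider the conditions

$$|\langle e_i\mid e_j\rangle|\le k^{-1/2}\quad(i\ne j),\qquad16^{-k}\sum_{i,j}e^{k\langle e_i\mid e_j\rangle}\le2.$$

By Hoeffding's inequality, the first fails with probability at most $(16e^{-4})^k<0.01$. The left-hand side of the second has mean at most $(e/4)^k+e^{1/16}<1.3$. We can therefore fix vectors satisfying both. With $a=k\sqrt d$, set

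$$K=\operatorname{conv}\{(ae_i,\pm\sqrt k\,e_i)\},\qquad\rho(x',x'')=\max_i|\langle x''\mid e_i\rangle|.$$

For a uniform index $i$, the pair $\overline x=(ae_i,0)$, $x=(ae_i,\sqrt k\,e_i)$ satisfies (4.22), and $\rho(x-\overline x)=\sqrt k=n^{1/4}/2$.

We now show that $R(K)\le c\sqrt{\log k}$. An image in $K$ has the form $(x',x'')=(a\sum_iw_ie_i,\sqrt k\sum_it_ie_i)$, with $|t_i|\le w_i$ and $\sum_iw_i=1$. Estimate $\langle x''\mid e_i\rangle$ by $\langle y''\mid e_i\rangle$ if $\langle y'\mid e_i\rangle>3a/\sqrt k$, and by $0$ otherwise. Output a point of $K$ that fits these estimates best in the maximum norm. This at most doubles the largest error.

Suppose that $\|u'\|\le a/\sqrt k$. Then $|\langle y'\mid e_i\rangle/a-w_i|\le2/\sqrt k$ for every $i$. Every retained index is thus among the at most $\sqrt k$ indices with $w_i>1/\sqrt k$. Every other index satisfies $|\langle x''\mid e_i\rangle|\le\sqrt k\,w_i+1\le6$. This event therefore contributes at most $c\log k$ to the mean square error. Its complement has probability at most $1/k$, and $\operatorname{diam}K\le2\sqrt k$. The bound on $R(K)$ follows.

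(ii): Let $d\ge3$, and let $\mathcal H$ be the space of pairs of $d\times d$ matrices with the Frobenius norm, so that $n=2d^2$. Set

$$K=\operatorname{conv}\{(ee^\top,\pm ee^\top)\mid\|e\|=1\},\qquad L(x',x'')=(d^2x',\tfrac12\sqrt d\,x'').$$

For $e$ uniform on the sphere, take $\overline x=(ee^\top,0)$ and $x=(ee^\top,ee^\top)$, which are at distance 1. Let $\xi$ be a standard normal variable. By Jensen's inequality, the left-hand side of (4.22) is at most $\mathsf Ee^{\xi^2/4}=\sqrt2$.

An image in $K$ has the form $(x',x'')=(AA^\top,ADA^\top)$, where $\|A\|=1$ and $D$ is diagonal with entries $\pm1$. Let $l=\lceil d^{1/3}\rceil$. Let $P$ project onto the span of $l$ leading eigenvectors of the symmetric part of $y'/d^2$, and put $P^\perp=\mathrm{Id}-P$. Since $x'$ is positive semidefinite with unit trace, Weyl's inequality gives

$$\|P^\perp A\|_{\rm op}^2=\|P^\perp x'P^\perp\|_{\rm op}\le\frac1l+\frac{2\|u'\|}{d^2}.$$

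Moreover, $\|x''-Px''P\|^2\le2\|P^\perp x''\|^2\le2\|P^\perp A\|_{\rm op}^2$. Since $P$ is independent of $u''$, the estimate $(y'/d^2,\,2Py''P/\sqrt d)$ has mean square error at most

$$\frac1{d^2}+\frac2l+\frac4d+\frac{4l^2}d\le c\,d^{-1/3}.$$

Thus $R(K)\le c\,n^{-1/12}$. In both examples $\operatorname{diam}K>0$, so $R(K)>0$ by Proposition 3.1(ii). □

### 4.2. *General convex confidence regions*

The factor $\Lambda_n$ in (3.19) cannot be replaced by a constant, whatever convex constraints of type (2.5) are used.

**Theorem 4.2.** *For infinitely many $n$, there exist an integer $N\ge\log n/(c\log\log n)$, an operator $L$, a compact convex set $K$, a seminorm $\rho_1$, and a Hilbertian seminorm $\rho_2$ such that the following hold.*

(i) *$R(K)\le c$ for both seminorms.*

(ii) *For every convex confidence region $S$ of level $0.9$, there is an image $\overline x\in\mathcal H$, not necessarily in $K$, under which the following holds with probability at least $1/2$: the set $K\cap S(y)$ has $\rho_1$-diameter at least $N$ and $\rho_2$-diameter at least $\sqrt N$.*

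**Proof.** Let $N$ be large, and put $\ell_j=N^{15j}$, $\eta=N^{-2}$, and $\kappa=\eta/4$. The data consist of $N$ blocks, block $j$ being indexed by $\{1,\dots,\ell_j\}\times\{1,\dots,N^2\}$. Thus $n=N^2\sum_{j=1}^N\ell_j$, and $N\ge\log n/(c\log\log n)$.

We build a rooted tree $\mathcal T$ of depth $N$. Each node $w$ at depth $j-1$ receives a set $V_w$ of $\ell_j$ coordinates in block $j$. Its children $w'$ correspond to all vectors $\varepsilon_{w'}\in\mathbb R^n$ with entries $\pm1$ on $V_w$ and $0$ elsewhere. There are then at most $e^{\ell_{j-1}}$ nodes at depth $j-1$.

We take the $V_w$ to be graphs of maps from $\{1,\dots,\ell_j\}$ to $\{1,\dots,N^2\}$, any two of which share at most $2\ell_j/N^2$ coordinates. They can be chosen greedily. Indeed, by Chernoff's bound, a random map violates this condition with a given one with probability at most $e^{-\ell_j/(3N^2)}$.

Let $\mathcal M\subset\mathbb R^{\mathcal T}$ be the convex hull of $0$ and the indicators of the paths from the root to a leaf. For $\mu\in\mathcal M$, the weight of an internal node is the sum of the weights of its children, and the weights at each depth sum to at most 1. Let $\mathcal B\subset\mathbb R^n$ be the set of vectors whose $j$th block has norm at most $2\eta^2N\sqrt{\ell_j}$ for every $j$. On $\mathcal H=\mathbb R^{\mathcal T}\times\mathbb R^n$, define

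$$K=\mathcal M\times\mathcal B,\qquad L(\mu,b)=b+\kappa\sum_{w\ne\text{root}}\mu_w\varepsilon_w,$$

$$\rho_1(\mu,b)=\max_{\text{paths }(w_0,\dots,w_N)}\ \sum_{j<N}|\mu_{w_j}|,\qquad\rho_2(\mu,b)^2=\sum_{w\text{ internal}}\mu_w^2.$$

(i): Let $(\mu,b)\in K$ and $\theta=L(\mu,b)$. For a node $w$ at depth $j-1$, let $\mu_w^+$ be the largest weight of a child of $w$, and put

$$\nu_w=\ell_j^{-1/2}\Big\|\sum_{w'\text{ child of }w}\mu_{w'}\varepsilon_{w'}\Big\|,\qquad A_w=\frac{\|\theta1_{V_w}\|}{\kappa\sqrt{\ell_j}}.$$

The triangle inequality gives $2\mu_w^+-\mu_w\le\nu_w\le\mu_w$. The children of the other nodes contribute at most $\sqrt2/N$ to $A_w$, and $b$ contributes at most $8/N$. Hence $|A_w-\nu_w|\le10/N$.

Set $\widehat A_w=\kappa^{-1}\big(\|y1_{V_w}\|^2/\ell_j-1\big)_+^{1/2}$. Since $\kappa A_w\le1$, the Gaussian and chi-square tail bounds give, for $0<\delta\le1$,

$$\mathsf P\Big(\big|\|y1_{V_w}\|^2/\ell_j-1-\kappa^2A_w^2\big|>\delta\Big)\le4e^{-\ell_j\delta^2/32}.$$

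For $\delta=\kappa^2/N^2$, the exponent is $-\ell_{j-1}N^3/8192$. Hence, for $N$ large, with probability at least $1-N^{-2}$ we have $|\widehat A_w-A_w|\le1/N$ at every internal node. On this event, the estimates $\widehat\mu_w=(\widehat A_w-11/N)_+$ satisfy

$$0\le\mu_w-\widehat\mu_w\le\min\big\{\mu_w,\ 2(\mu_w-\mu_w^+)+22/N\big\}.$$

Along a path, $\mu_{w_j}^+\ge\mu_{w_{j+1}}$. The sum telescopes, and the $\rho_1$-error is at most 24. Similarly, $\mu_w\mu_w^+\ge\sum_{w'\text{ child of }w}\mu_{w'}^2$, so the squared $\rho_2$-error is at most

$$\sum_{w\text{ internal}}\Big(2\mu_w^2-2\sum_{w'\text{ child of }w}\mu_{w'}^2+\frac{22\mu_w}N\Big)\le24.$$

Replacing the estimate by a nearest point of $K$ at most doubles the error. Since $\operatorname{diam}K\le N$ for both seminorms, (i) follows.

(ii): Draw $\theta\sim\mathcal N(0,\eta^2(1-\eta^2)^{-1}\mathrm{Id})$ and let $y=\theta+u$. Given $y$, the law of $\theta$ is $\mathcal N(\eta^2y,\eta^2\mathrm{Id})$. By Markov's inequality, the closed convex set $U=(C(y)-\eta^2y)/\eta$ satisfies $\gamma(U)\ge3/4$ with probability at least $0.6$. For $N$ large, Chebyshev's inequality shows that $\eta^2y\in\mathcal B$ with probability at least $0.9$. Both events therefore hold with probability at least $1/2$ for some fixed $\theta$. Since $L$ is onto, $\theta=L\overline x$ for some $\overline x\in\mathcal H$.

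Fix a $y$ for which both events hold, and let $\varphi$ be the gauge of $U$. Define a random path from a standard normal vector $g$: the node $w_j$ is the child of $w_{j-1}$ given by the signs of $g$ on $V_{w_{j-1}}$. Specifying $w_N$ amounts to specifying the signs of a fixed set of coordinates of $g$. Hence

$$\mathsf E(g\mid w_N)=\sqrt{2/\pi}\,\sum_{j=1}^N\varepsilon_{w_j}.$$

By Jensen's inequality and (2.4), some path satisfies $\varphi(\sum_j\varepsilon_{w_j})\le3\sqrt{\pi/2}<4$. Thus $U$ contains both $0$ and $\frac14\sum_j\varepsilon_{w_j}$. If $\mu$ is the indicator of this path, the images $(0,\eta^2y)$ and $(\mu,\eta^2y)$ lie in $K\cap S(y)$. Their distance is $N$ for $\rho_1$ and $\sqrt N$ for $\rho_2$. □### 4.3. *Remarks*

Theorems 3.1 and 4.2 place the worst-case price of convex constraints, for guarantees that hold for all images, between $\log n/\log\log n$ and $(\log n)^{3/2}$, up to constants. For Hilbertian seminorms, the corresponding bounds are $\sqrt{\log n/\log\log n}$ and $\log n$. We have not closed these gaps.

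Theorem 4.1 concerns what feasibility guarantees. It does not exclude that a particular objective selects a good image from a large feasibility set.

Finally, the fields of Theorem 3.1 come from a minimax argument, and their number is not controlled. They need not act coefficient by coefficient in a wavelet basis, and no claim of computational efficiency is made. Finding explicit fields with the same guarantee for specific blurs and wavelet constraints remains open.
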